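# Truss Topology Optimization with Eigenvalues Is Universal for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lightest truss whose fundamental eigenvalue reaches a given threshold can be found by semidefinite programming. We prove a converse. For every $n$ there is a finite set of free and pinned nodes in the plane, all connected by potential bars of one material, with the following property. Every nonempty compact spectrahedron of order $n$ is affinely isomorphic to the set of minimum volume designs for a suitable choice of non-structural point masses. The same designs maximize the fundamental eigenvalue for their volume. Up to affine isomorphism, the solution sets of these problems are therefore exactly the compact spectrahedra. For a second family of planar ground structures, which is explicit but not fully connected, the masses are computable in polynomial time. On this family, deciding exactly whether a given volume suffices is equivalent to general semidefinite feasibility. Both results hold for consistent and for lumped mass matrices, and bars are allowed to cross. Examples show that there is no general second-order cone reformulation, and that a unique optimal truss may contain a doubly exponentially thin bar.

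## 1 Introduction

This paper concerns the optimal design of trusses with a bound on the fundamental frequency. If $x$ is the vector of bar volumes, free vibrations are governed by

$$K(x)w=\lambda\,(M(x)+M_0)\,w,$$

where $K$ and $M$ are linear in $x$ and $M_0$ is a non-structural mass. Ohsaki et al. [15] formulated the minimum volume problem as a semidefinite program (SDP). Achtziger and Kočvara [2] gave a rigorous treatment that allows bars to vanish, and related this problem to the maximization of the smallest eigenvalue. Later work deals, among other things, with regularization of the discontinuous eigenvalue function [14] and with global optimization of frames [20].

The SDPs arising from trusses look very special. Each variable acts on at most four degrees of freedom, through a matrix determined by two points of the plane. In statics this structure can be exploited: the single load problem is a linear program [1], and the multiple load problem is a second-order cone program [4]. One would like a similar simplification for vibrations, especially since the size of the SDP is the practical limit reported in [2]. One would also like to know what the solution sets look like and how they react to $M_0$. The examples in [2] exhibit a segment of optimal designs, as well as changes of topology caused by $M_0$.

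We show that the special structure imposes no restriction on the solution set. Theorem 3.4 gives, for each $n$, an explicit planar ground structure with $O(n^6)$ bars on which every nonempty compact spectrahedron of order $n$ appears as the solution set. Only the point masses, and with them the optimal volume, depend on the spectrahedron. As a consequence, the exact design problem on these ground structures is polynomially equivalent to semidefinite feasibility (Corollary 3.5), which is not even known to lie in NP [18]. Theorem 5.2 proves the same universality for the full ground structure, in which all nodes are connected.

The scope of these results is as follows. Bars may cross without being joined, as is usual in ground structures. The nodes are specially placed and do not form a regular grid. Theorem 5.2 is an existence result with real coordinates and no bound on the number of nodes, so the complexity statement is made for the explicit family only. That statement concerns exact decisions, not approximation.

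Universality theorems are known for transportation polytopes [6] and for planar linkages [11]. The closest results on elastic networks known to us concern a *fixed* design. Kyng and Zhang [12] showed that linear systems in planar truss matrices are as hard as general linear systems. Guevara Vasquez, Milton and Onofrei [10] synthesized mass-spring networks with prescribed response at given terminals. We borrow the idea of eliminating inner nodes to obtain a desired matrix on the terminals. In our setting, however, the stiffnesses cannot be prescribed. They are chosen by the optimization, and each bar has a mass proportional to its volume. On the SDP side, exact feasibility has recently been encoded in questions about optimal faces of the Max-Cut relaxation [5].

Section 2 contains the definitions and two auxiliary results. Section 3 gives the construction and Section 4 its consequences. Section 5 treats the full ground structure.

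We write $A\succeq0$ ($A\succ0$) if $A$ is symmetric and positive semidefinite (definite). The symbol $\|\cdot\|$ denotes the Frobenius norm, $e_1,e_2$ are the horizontal and vertical unit vectors, and $J$ is the $3\times3$ matrix of ones.

## 2 Problem definitions, auxiliary results

### 2.1 Basic notations

A *ground structure* consists of finitely many distinct nodes $p_a\in\mathbb R^2$ and a set of potential bars. Each node is either free or pinned; pinned nodes are called *pins*. The ground structure is *full* if every pair of nodes, not both pinned, is a potential bar.

Young's modulus and density are equal to one. For the bar $i$ joining $a$ and $b$, put $q_i=(p_b-p_a)/|p_b-p_a|^2$. Its matrices per unit volume are given by

$$u^TK_iu=\big(q_i\cdot(u_b-u_a)\big)^2,\qquad u^TM_iu=\frac{|u_a|^2+|u_b|^2+\mu\,u_a\cdot u_b}{2+\mu},$$

with $u=0$ at pins. The value $\mu=1$ gives the consistent mass matrix and $\mu=0$ the lumped one. We fix either value. Each free node carries a point mass $m_a$, so that $M_0=\operatorname{diag}(m_aI_2)$.

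Let $K(x)=\sum x_iK_i$ and $M(x)=\sum x_iM_i$, and let $\lambda_{\min}(x)$ be the smallest eigenvalue in the sense of [2]. We consider the problems

$$\min\Big\{\sum x_i \;\Big|\; x\ge0,\ \lambda_{\min}(x)\ge\bar\lambda\Big\},\tag{P$_{\rm vol}$}$$

$$\max\Big\{\lambda_{\min}(x)\;\Big|\; x\ge0,\ \sum x_i\le\bar V\Big\}.\tag{P$_{\rm eig}$}$$

Multiplying all coordinates by $s$ divides all eigenvalues by $s^2$. Hence the particular value of $\bar\lambda>0$ is immaterial. Put

$$A_i=K_i-\bar\lambda M_i,\qquad \nu_a=\bar\lambda m_a,\qquad S(x)=\sum_i x_iA_i-\operatorname{diag}(\nu_aI_2).$$

By [2, Prop. 2.2(c)], $\lambda_{\min}(x)\ge\bar\lambda$ holds if and only if $S(x)\succeq0$. With $\epsilon=\bar\lambda/(2+\mu)$, the matrix $A_i$ has diagonal blocks $q_iq_i^T-\epsilon I$ and off-diagonal block $-C_i$, where

$$C_i=q_iq_i^T+\tfrac12\epsilon\mu I.$$

The central object is the set

$$\mathcal F=\Big\{x\ge0\;\Big|\;\sum x_i\le\bar V,\ S(x)\succeq0\Big\}.$$

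A *spectrahedron of order $n$* is a possibly empty set $\mathcal S=\{L\in\mathcal A\mid L\succeq0\}$, where $\mathcal A$ is an affine space of symmetric $n\times n$ matrices. We call it *normalized* if $L\preceq I$ for all $L\in\mathcal S$. Every compact spectrahedron can be normalized by scaling.

**Definition 2.1.** A ground structure, together with $\bar\lambda$, is *universal of order $n$* if for every normalized spectrahedron $\mathcal S$ of order $n$ there are positive point masses, a bound $\bar V$, and an affine bijection $L\mapsto x(L)$ of $\mathcal S$ onto $\mathcal F$ such that:

(a) no design with $\lambda_{\min}(x)\ge\bar\lambda$ has volume less than $\bar V$;

(b) $\lambda_{\min}(x(L))=\bar\lambda$, with multiplicity $k_n-4n^2\operatorname{rank}L$, where $k_n$ depends only on $n$;

(c) for each $i\le n$, a certain bar has volume $\theta_iL_{ii}$, where the bar and $\theta_i>0$ depend only on the ground structure.

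If $\mathcal S\neq\varnothing$, then (a) and (b) imply that $\mathcal F$ is the solution set of both (P$_{\rm vol}$) and (P$_{\rm eig}$).

The formulations in [2] also bound the compliance of given loads $f_\ell$ by a number $\bar\gamma$. Since $S(x)\succeq0$ implies $K(x)\succeq\bar\lambda M_0$, these bounds are redundant once $\bar\gamma\ge\max_\ell f_\ell^TM_0^{-1}f_\ell/\bar\lambda$. Our results thus apply to those formulations as well.

### 2.2 A lower bound on the volume

Let $U$ be a matrix whose columns are displacement vectors, and let $U_a$ consist of its two rows at node $a$. Call $\operatorname{tr}U^TA_iU$ the *price* of bar $i$. A bar is *tight* if its price equals one, and *slack* if its price is smaller. The next lemma is weak duality, in a form that goes back to Michell's virtual displacements [13].

**Lemma 2.2.** *Suppose that every bar is tight or slack, and put $V_0=\sum_a\nu_a\|U_a\|^2$. If $x\ge0$ and $S(x)\succeq0$, then $\sum x_i\ge V_0$. Equality holds if and only if all slack bars vanish and $S(x)U=0$.*

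*Proof.* We have

$$\sum_i x_i-V_0=\operatorname{tr}U^TS(x)U+\sum_i x_i\big(1-\operatorname{tr}U^TA_iU\big),$$

and all terms on the right are nonnegative. □

### 2.3 Spectrahedra as sets of completions

We shall use the following normal form. Encoding linear relations by prescribed inner products is a familiar device in matrix completion; compare [7]. We give the proof because the additional properties are needed later.

**Lemma 2.3.** *For every $n$ there are $N=O(n^3)$ and a symmetric set $\mathcal P$ of positions in an $N\times N$ matrix, containing the diagonal, with the following property. For each normalized $\mathcal S$ of order $n$ there are numbers $c_{jk}\in[\frac12,2]$ and an affine bijection $L\mapsto X(L)$ of $\mathcal S$ onto*

$$\{X\succeq0\mid X_{jk}=c_{jk}\text{ for }(j,k)\in\mathcal P\}$$

*such that:*

*(a) all entries of $X(L)$ lie in $[\frac12,2]$, and for each $i$ a fixed entry outside $\mathcal P$ equals $2-L_{ii}$;*

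*(b) $\operatorname{rank}X(L)=1+4n^2(n+\operatorname{rank}L)$;*

*(c) a skew-symmetric matrix that vanishes on $\mathcal P$ and annihilates $\ker X(L)$ is zero.*

*If $\mathcal A$ is rational, the numbers $c_{jk}$ and the map are rational and computable in polynomial time.*

*Proof.* Put $r=2n$ and

$$Z(L)=\begin{pmatrix}I&I-L\\ I-L&I\end{pmatrix}.$$

This matrix is orthogonally similar to $L\oplus(2I-L)$. For $L\in\mathcal A$, therefore, $Z(L)\succeq0$ if and only if $L\in\mathcal S$, and its rank is then $n+\operatorname{rank}L$. Describe $Z(\mathcal A)$, inside the space of *all* $r\times r$ matrices, by equations

$$\sum_{i,j}H^\ell_{ij}Z_{ij}=\beta_\ell,\qquad \ell=1,\dots,r^2.\tag{1}$$

Trivial equations are allowed, and we scale so that $\|H^\ell\|\le\frac12$ and $|\beta_\ell|\le1$. Every solution of the homogeneous system is symmetric.

Take $r^2$ copies of $\mathbb R^r$, indexed by pairs $\iota=(i,j)$, with bases $e^\iota_1,\dots,e^\iota_r$. Fix one copy $\iota_0$. Form a list consisting of all these basis vectors, followed by

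$$s_i^{\iota\pm}=\tfrac14(e_i^{\iota_0}\pm e_i^\iota)\quad(\iota\ne\iota_0),\qquad g_0=\frac1{2r}\sum_{i,j}e_i^{(i,j)},\qquad g_\ell=\sum_{i,j}H^\ell_{ij}\,e_j^{(i,j)}.$$

Let $B$ be the matrix with these columns. Each displayed vector is a sum $b=\sum_e b_e\,e$ that involves at most one basis vector from each copy, and $\sum b_e^2\le\frac14$. Prescribe the following entries of a symmetric matrix $G$ indexed by the list:

1. $G(e,e)=1$ for basis vectors, and $G(e,e')=0$ for basis vectors from different copies;
2. $G(b,b)=\sum b_e^2$, and $G(b,e)=b_e$ for each $e$ occurring in the sum for $b$ (even with coefficient zero);
3. $G(s_i^{\iota+},s_j^{\iota-})=0$;
4. $G(g_0,g_\ell)=\beta_\ell/(2r)$.

Let $G\succeq0$ have these entries, and write it as a Gram matrix of vectors $\tilde e,\tilde b$. By 1 and 2, $|\tilde b-\sum b_e\tilde e|^2=0$. Thus $G$ annihilates $\ker B$, and so $G=B^T\mathcal ZB$, where $\mathcal Z$ is the block of the basis vectors. By 1, $\mathcal Z$ is block diagonal. By 3, all its blocks equal one matrix $Z$. By 4, $Z$ satisfies (1). Hence $Z=Z(L)$ with $L\in\mathcal S$. Conversely, each $L\in\mathcal S$ yields such a $G$.

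Now let $\Omega$ be skew-symmetric, vanish at the prescribed positions and annihilate $\ker B$. The same steps give $\Omega=B^T(Z\oplus\dots\oplus Z)B$, where $Z$ is a skew-symmetric solution of the homogeneous system (1). Hence $\Omega=0$.

Finally, add an index $0$ and put $X=\mathbf 1\mathbf 1^T+(0\oplus G)$, with row and column $0$ prescribed. The Schur complement of $X_{00}=1$ is $G$. This gives the bijection and (b). For $z\in\ker B$ we have $(-\mathbf 1^Tz,z)\in\ker X$, which gives (c).

An entry of $G$ involving a displayed vector has modulus at most $\frac12$. The other entries are $0$, $1$ or $\delta_{ij}-L_{ij}$, and the last lies in $[-\frac12,1]$ because $0\preceq L\preceq I$. This proves (a). □

## 3 Truss reformulations

We construct a truss in which $S(x)$, after elimination of auxiliary nodes, consists of copies of the matrix $X$ from Lemma 2.3 and a positive definite block. Each off-diagonal entry is produced by a path of bars and its mirror image. The equation $S(x)U=0$ ties the volumes together.

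### 3.1 Connectors

An *anchor* is a tight bar from a free node to a pin. A node is *anchored* if it has three pairwise nonparallel anchors with $\sum_k h_kq_kq_k^T=I$ for some $h_k>0$.

**Lemma 3.1.** *At an anchored node $c$, the three blocks $q_kq_k^T-\epsilon I$ form a basis of the symmetric $2\times2$ matrices. In this basis $I$ has positive coordinates, and the coordinates of any $E$ add up to $\operatorname{tr}U_c^TEU_c$.*

*Proof.* We have $\sum h_k(q_kq_k^T-\epsilon I)=(1-\epsilon\sum h_k)I$. Tightness gives $\sum h_k=(1-\epsilon\sum h_k)\|U_c\|^2$, so the factor is positive. The span of the blocks thus contains $I$, and hence the three independent matrices $q_kq_k^T$. The last assertion also follows from tightness. □

Let $a,b$ be free nodes on the horizontal axis, called *terminals*, with

$$U_a=e_1\xi_a^T,\qquad U_b=e_1\xi_b^T,$$

where $\xi_a,\xi_b$ are linearly independent. Consider a path $a=c_0,c_1,\dots,c_{k+1}=b$ with free inner nodes, in which bar $j$ joins $c_{j-1}$ and $c_j$. Suppose that

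$$U_{c_j}=\phi_j\xi_a^T+\psi_j\xi_b^T,\qquad \phi_0=\psi_{k+1}=e_1,\qquad\psi_0=\phi_{k+1}=0,$$

with $\phi_j,\psi_j\in\mathbb R^2$. Put $\Phi_j=(\phi_j\ \psi_j)$ and

$$w_j=\psi_{j-1}^TC_j\phi_j-\phi_{j-1}^TC_j\psi_j.$$

We shall meet the equations

$$D_j\Phi_j=x_jC_j\Phi_{j-1}+x_{j+1}C_{j+1}\Phi_{j+1},\qquad j=1,\dots,k,\tag{2}$$

for symmetric matrices $D_j$. After multiplication by $\Phi_j^T$ from the left, the two off-diagonal entries on the right differ by $x_jw_j-x_{j+1}w_{j+1}$. Hence (2) implies that $x_jw_j$ is independent of $j$. If $\Phi_1,\dots,\Phi_k$ are invertible, this condition is also sufficient for (2) to be solvable, and the $D_j$ are unique. Assume:

**(C1)** $\Phi_1,\dots,\Phi_k$ are invertible, and all $w_j$ are positive.

Let $\bar D_j$ solve (2) for $x_j=1/w_j$. Let $T$ be the block tridiagonal matrix on the inner nodes with diagonal blocks $\bar D_j$ and off-diagonal blocks $-C_j/w_j$. Let $E_j$ be $\bar D_j$ minus the diagonal block of $A_j/w_j+A_{j+1}/w_{j+1}$ at $c_j$. Assume further:

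**(C2)** $T\succ0$.

**(C3)** $\operatorname{tr}U_{c_j}^TE_jU_{c_j}<0$ for some $j=j^*$.

If, moreover, all bars of the path are tight and all inner nodes are anchored, we call the path with its anchors a *connector*.

We assign masses to a connector in terms of a parameter $\bar t>0$. Let $\omega_j\ge0$ be the least number such that $\omega_jI+E_j$ has nonnegative coordinates in the basis of Lemma 3.1. By (C3), $\omega_{j^*}>0$. So some coordinate of $\omega_{j^*}I+E_{j^*}$ vanishes; choose one and call its anchor the *gauge*. Set

$$\nu_{c_{j^*}}=\omega_{j^*}\bar t,\qquad \nu_{c_j}=(1+\omega_j)\bar t\quad(j\ne j^*).$$

**Lemma 3.2.** *Suppose that all other bars at the inner nodes have volume zero.*

*(a) The rows of $S(x)U=0$ at the inner nodes hold if and only if, for some $t$, the path has volumes $t/w_j$ and the anchor volumes at $c_j$ are the coordinates of $\nu_{c_j}I+tE_j$.*

*(b) These volumes are nonnegative if and only if $0\le t\le\bar t$. The volume of the gauge is a fixed positive multiple of $\bar t-t$.*

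*(c) The bars and inner masses of the connector then contribute to $S(x)$ a fixed matrix multiplied by $t$. Its inner block is $T$. Its Schur complement $R$ on the terminals has off-diagonal blocks satisfying*

$$R_{ab}e_1=-\frac{C_1\psi_1}{w_1}=\binom1{\chi_{ab}},\qquad R_{ba}e_1=-\frac{C_{k+1}\phi_k}{w_{k+1}}=\binom1{\chi_{ba}}\tag{3}$$

*for certain numbers $\chi_{ab},\chi_{ba}$.*

*Proof.* Since $\xi_a,\xi_b$ are independent, the rows in question are the equations (2), with $D_j$ the diagonal blocks of $S(x)$. They hold exactly when $x_j=t/w_j$ and $D_j=t\bar D_j$. The latter means that the anchors supply $\nu_{c_j}I+tE_j$. This proves (a).

The volumes are affine in $t$ and nonnegative at $t=0$ and $t=\bar t$. The path volumes vanish at $t=0$. The gauge volume is positive at $t=0$ and vanishes at $t=\bar t$. This proves (b).

By (2), $\phi$ and $\psi$ are the displacements with the given terminal values that produce no force at the inner nodes. Their forces at the opposite terminals are the vectors in (3). The first components equal one because $w_1=-e_1^TC_1\psi_1$ and $w_{k+1}=-e_1^TC_{k+1}\phi_k$. □

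Thus a connector supplies one adjustable matrix entry $t\in[0,\bar t]$. Deleting its gauge fixes $t=\bar t$.

Reflection in the horizontal axis turns a connector into another one with the same terminals and the same $w_j$. In $R$, it changes the sign of the entries that couple a horizontal with a vertical displacement, and leaves the others unchanged.

### 3.2 Assembly

Take $N$ and $\mathcal P$ from Lemma 2.3. An *assembly* is a ground structure together with a matrix $U$, as follows.

- There are $3N$ terminals on the horizontal axis, grouped into $N$ triples, with $U_a=e_1\xi_a^T$. The vectors $\xi_a$ of each triple add up to zero, and these relations generate all linear relations among the $\xi_a$.
- Each terminal has two anchors, of slopes $\pm2$, which are mirror images of each other.
- Every two terminals are joined by a connector and by its mirror image. No two connectors share an inner node.
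- For $(j,k)\in\mathcal P$, the gauges of all connectors between triples $j$ and $k$ are deleted.
- All remaining potential bars are slack.

Let $\chi_{ab}$ refer to the unreflected connector. We also require one of the following two conditions, which serve to exclude unsymmetric optimal designs.

**(A)** $\chi_{ab}=-\chi_{ba}\neq0$ for all $a\ne b$.

**(B)** All $\chi_{ab}$ are nonzero, and for any two distinct triples the $3\times3$ matrix $(\chi_{ab}/\chi_{ba})$ has rank at least two.

**Proposition 3.3.** *The ground structure of an assembly is universal of order $n$. The masses and $\bar V$ can be taken to be affine functions of the numbers $c_{jk}$.*

*Proof.* For connectors between triples $j$ and $k$, take $\bar t=c_{jk}/2$ if $(j,k)\in\mathcal P$, and $\bar t=1$ otherwise. Choose a number $\rho\ge2+\sum\|R\|$, the sum running over all connectors, and put $\nu_a=2\rho$ at the terminals. Let $\bar V=V_0$. Lemma 2.2 gives property (a) of Definition 2.1.

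Let $x\in\mathcal F$. By Lemma 2.2, the slack bars vanish and $S(x)U=0$. By Lemma 3.2, the two connectors between $a$ and $b$ have parameters $t^+_{ab}$ and $t^-_{ab}$. Completing the squares at the inner nodes shows that $S(x)$ is congruent to

$$\hat S\oplus\bigoplus tT,\qquad \hat S=\begin{pmatrix}\hat S_{11}&\hat S_{21}^T\\ \hat S_{21}&\hat S_{22}\end{pmatrix}.\tag{4}$$

Here $\hat S$ is the sum of the matrices $tR$ and the contributions of the terminal anchors and masses. The indices 1 and 2 refer to horizontal and vertical terminal displacements. For $a\ne b$, formula (3) gives

$$\hat S_{11}(a,b)=t^+_{ab}+t^-_{ab},\qquad \hat S_{21}(a,b)=\chi_{ab}\,\delta_{ab},\qquad\text{where }\delta_{ab}=t^+_{ab}-t^-_{ab}.$$

The terminal rows of $S(x)U=0$ say that every row of $\hat S_{11}$ and of $\hat S_{21}$ is a linear relation among the $\xi_a$. In other words, every such row is constant on each triple. Since $\hat S_{11}$ is symmetric, $\hat S_{11}=X\otimes J$ for some $X\succeq0$.

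For $(j,k)\in\mathcal P$ we have $t^\pm_{ab}=c_{jk}/2$. So $X_{jk}=c_{jk}$, and the corresponding block of $\hat S_{21}$ vanishes. This includes the case $j=k$. Lemma 2.3 now gives $X=X(L)$ for some $L\in\mathcal S$.

We claim that all $\delta_{ab}$ vanish. In case (A), $\hat S_{21}$ is skew-symmetric, and hence equals $\Omega\otimes J$ with $\Omega$ skew-symmetric and zero on $\mathcal P$. Since $\hat S\succeq0$, we have $\ker\hat S_{11}\subseteq\ker\hat S_{21}$. Thus $\Omega$ annihilates $\ker X$, and $\Omega=0$ by Lemma 2.3(c).

In case (B), let $a$ and $b$ range over two distinct triples. Then $\chi_{ab}\delta_{ab}=r_a$ and $\chi_{ba}\delta_{ab}=r'_b$ for certain numbers $r_a,r_b'$. If one $\delta_{ab}$ is nonzero, then all nine are. In that case $\chi_{ab}/\chi_{ba}=r_a/r_b'$ has rank one, a contradiction. The claim follows.

Thus $t^\pm_{ab}=X_{jk}/2$, and the contributions of mirror connectors to $\hat S_{21}$ cancel. The equation $\hat S_{21}(a,a)=0$ forces the two anchors at $a$ to have equal volume. The equation $\hat S_{11}(a,a)=X_{jj}$ determines this volume. Consequently $x=x(L)$ for an injective affine map $x(\cdot)$.

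Conversely, let $L\in\mathcal S$, and define $x(L)$ by these rules. By Lemma 2.3(a) we have $0<t\le\bar t\le1$ for all connectors, so their volumes are nonnegative. The anchors at a terminal have blocks

$$\begin{pmatrix}g-\epsilon&\pm2g\\ \pm2g&4g-\epsilon\end{pmatrix},$$

where $g>\epsilon$ by tightness. Their contribution to $\hat S_{11}(a,a)$ must be at least $2\rho-\rho=\rho$. Hence their volume is positive, and they contribute at least $4\rho$ to $\hat S_{22}(a,a)$. It follows that

$$\hat S_{22}\succeq(4\rho-2\rho-\rho)I\succ0.$$

Since $\hat S_{21}=0$ and $\hat S_{11}=X(L)\otimes J$, we obtain $S(x)\succeq0$ and $S(x)U=0$. By Lemma 2.2, $x(L)\in\mathcal F$.

By (4), $\dim\ker S(x(L))=3N-\operatorname{rank}X(L)>0$. With Lemma 2.3(b), this gives property (b). Property (c) holds for the gauge of a connector belonging to the entry $2-L_{ii}$, because there $\bar t-t=L_{ii}/2$. □

### 3.3 An explicit ground structure

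**Theorem 3.4.** *Let $\bar\lambda=2+\mu$. For every $n$ there is an explicit planar ground structure $\mathcal G_n$ with $O(n^6)$ bars that is universal of order $n$. The entries of its element matrices are rational or square roots of rationals, up to sign. For rational $\mathcal A$, the masses, the bound $\bar V$ and the map $x(\cdot)$ are rational and computable in polynomial time.*

*Proof.* Here $\epsilon=1$. Put $\kappa=1+\mu/2$. Place terminal $a\in\{1,\dots,3N\}$ at $(a/(3000N),0)$. Choose vectors $\xi_a$ with Gram matrix $I_N\otimes(3I-J)$; they have exactly the required relations.

For $a<b$, let $2z$ be the distance between the two terminals, and put $\zeta=\sqrt{1/z-1}$. Then $\zeta^2>1999$. The connector has a single inner node $c$, at $p_a+(z,z\zeta)$. Its two bars have $q=(1,\pm\zeta)$.

The vectors $\xi_\pm=(\xi_a\pm\xi_b)/2$ are orthogonal. Their squared norms $(\gamma_+,\gamma_-)$ equal $(\frac12,\frac32)$ within a triple, and $(1,1)$ otherwise. Define $\alpha$ by

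$$2\kappa\alpha\gamma_+=\Big(\frac54-\frac{25}{4\zeta^2}\Big)\gamma_--1.\tag{5}$$

In both cases $0.12<\kappa\alpha<1$. Put

$$\phi_1=\Big(\frac\alpha2,\ \frac5{4\zeta}\Big)^T,\qquad\psi_1=\Big(\frac\alpha2,\ -\frac5{4\zeta}\Big)^T.$$

The rows of $U_c$ are then $\alpha\xi_+^T$ and $\frac5{2\zeta}\xi_-^T$. Both bars have price

$$(\alpha-1)^2\gamma_++\tfrac94\gamma_--(1+\alpha^2+\mu\alpha)\gamma_+-\Big(1+\frac{25}{4\zeta^2}\Big)\gamma_-,$$

which equals one by (5).

We have $C_1e_1=(\kappa,\zeta)^T$ and $C_2e_1=(\kappa,-\zeta)^T$. Hence $w_1=w_2=w:=\frac54-\frac12\kappa\alpha>0$, and

$$w\bar D_1=\operatorname{diag}\Big(\frac{2\kappa}\alpha,\ \frac45\zeta^2\Big),\qquad wE_1=\operatorname{diag}\Big(\frac{2\kappa}\alpha,\ 2-\frac65\zeta^2\Big).$$

So (C1) and (C2) hold. Condition (C3) follows from

$$w\operatorname{tr}U_c^TE_1U_c=2\kappa\alpha\gamma_++\Big(\frac{25}{2\zeta^2}-\frac{15}2\Big)\gamma_-<0.$$

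Condition (A) follows from (3), which gives

$$w\chi_{ab}=-w\chi_{ba}=\frac{5(\zeta^2+\mu/2)}{4\zeta}-\frac{\alpha\zeta}2>0.$$

A bar from a node $c$ to a pin in the unit direction $\tau$ is tight when its squared length is $|U_c^T\tau|^2/(1+\|U_c\|^2)$. We use slopes $0,\pm2$ at the inner nodes, which makes them anchored, and slopes $\pm2$ at the terminals. The free nodes are distinct and lie in a vertical strip of width $10^{-3}$. Every anchor has a larger horizontal extent, so no pin coincides with a free node. Coinciding pins are identified.

Adding the mirror images and deleting the required gauges gives an assembly with $O(N^2)$ bars, to which Proposition 3.3 applies. The only irrational entries of the element matrices are the numbers $\pm\zeta$. The quantities $w$, $E_1$, $\|U_c\|^2$ and the anchor blocks are rational. So are the entries of $R$ that enter $\hat S_{11}$, since they are even in $\zeta$. With $\rho$ chosen rational, the last assertion follows. □

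*Semidefinite feasibility* is the problem of deciding whether $F_0+\sum y_iF_i\succeq0$ has a real solution, for given rational symmetric matrices $F_i$.

**Corollary 3.5.** *The following problem is equivalent to semidefinite feasibility under polynomial-time many-one reductions. Given rational point masses on $\mathcal G_n$ and a rational $\bar V$, decide whether some design of volume at most $\bar V$ satisfies $\lambda_{\min}(x)\ge2+\mu$.*

*Proof.* By [16], a solvable rational system has a solution with $|y_i|\le2^{2^k}$, where $k$ is a fixed polynomial in the input length. The system is therefore solvable if and only if the following one is:

$$s_kF_0+\sum y_iF_i\succeq0,\qquad |y_i|\le1,\qquad s_0=\tfrac12,\qquad s_{j-1}^2\le s_j\le1\quad(j=1,\dots,k).$$

Indeed, $s_k$ is always positive and can take the value $2^{-2^k}$. The new system is a linear matrix inequality of polynomial size with bounded variables. Divide it by an upper bound for its trace, and apply Theorem 3.4.

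For the converse we only have to remove the square roots from $S(x)$. Replace each product $\zeta x_i$ by a new variable $z_i$ and impose, as in [8],

$$\begin{pmatrix}\zeta^2x_i&z_i\\ z_i&x_i\end{pmatrix}\succeq0,\qquad\begin{pmatrix}z_i&\zeta^2x_i\\ \zeta^2x_i&\zeta^2z_i\end{pmatrix}\succeq0.$$

These rational conditions are equivalent to $z_i=\zeta x_i\ge0$. □

In particular, by [19], the exact truss problem is at least as hard as comparing two numbers given by arithmetic circuits.

## 4 Examples

The spectrahedra in this section are built by standard methods; see [16, 17] for repeated squaring. The results of Section 3 transfer their properties to planar trusses.

**Example 4.1 (no reformulation with small cones).** Take $\mathcal S=\{L\succeq0\mid\operatorname{tr}L=1\}$. The cone of positive semidefinite $n\times n$ matrices is not a linear image of any set described by finitely many linear matrix inequalities of order less than $n$ [3]. For $n\ge3$ it has no second-order cone representation [9]. By homogenization, the same holds for $\mathcal S$, and thus for $\mathcal F$.

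In contrast to compliance constraints, the eigenvalue constraint therefore has in general no exact second-order cone reformulation. Nor can it always be written with semidefinite blocks of a fixed order, however many auxiliary variables are used. ◊

**Example 4.2 (an extremely thin bar).** For $j=1,\dots,k$ consider

$$P_j=\begin{pmatrix}1&y_{j-1}\\ y_{j-1}&y_j\end{pmatrix}\succeq0,\qquad Q_j=\begin{pmatrix}a_j&-b_{j-1}/2\\ -b_{j-1}/2&b_j\end{pmatrix}\succeq0,$$

with $y_0=\frac12$, $b_k=1$ and $\sum a_j-b_0/2+y_k=0$. The last equation says that $\sum\operatorname{tr}P_jQ_j=0$, so $P_jQ_j=0$ for all $j$. All $y_j$ are positive. If $b_j>0$, it follows that

$$y_j=y_{j-1}^2,\qquad a_j=b_jy_j,\qquad b_{j-1}=2b_jy_{j-1}>0.$$

By downward induction there is exactly one solution, and it has $y_k=2^{-2^k}$.

Halve the blocks and apply Theorem 3.4. We obtain a problem with data of size polynomial in $k$ and with a unique optimal design. By Definition 2.1(c), this design has a bar of positive volume at most $2^{\operatorname{poly}(k)-2^k}$. For large $k$, no cut-off of polynomial bit length distinguishes this bar from an absent one. ◊

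**Example 4.3 (arbitrary algebraic numbers).** Let $\alpha$ be a real algebraic number with minimal polynomial $f$. Choose a rational polynomial $g$ that is positive at $\alpha$ and negative at the other real roots of $f$. Consider the linear functionals $\Lambda$ on $\mathbb R[t]/(f)$ such that

$$\Lambda(1)=1,\qquad\Lambda(p^2)\ge0,\qquad\Lambda(gp^2)\ge0\qquad\text{for all }p.$$

These conditions define a rational spectrahedron. The algebra is a product of copies of $\mathbb R$ and $\mathbb C$. The functional vanishes on each factor $\mathbb C$, since there every element is a square. The last condition then leaves only evaluation at $\alpha$.

Hence there is a problem on some $\mathcal G_n$, with rational masses, whose unique optimal bar volumes generate the field $\mathbb Q(\alpha)$. ◊

**Example 4.4 (variation of $M_0$).** Use only the blocks $\frac12P_j$ of Example 4.2, now with $y_0$ free and $y_k=\delta\in[0,1]$. For $\delta=0$ the spectrahedron is a single point. For $\delta>0$ it contains a point with $y_0=\delta^{2^{-k}}$.

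Only the right-hand sides in (1) depend on $\delta$, so the masses and $\bar V$ are affine in $\delta$. A change of order $\delta$ in $M_0$ thus creates an optimal design $x_\delta$ at distance at least $c\,\delta^{2^{-k}}$ from the formerly unique one, with $c>0$ independent of $\delta$.

After rescaling to the original volume, $x_\delta$ satisfies $\lambda_{\min}\ge\bar\lambda-O(\delta)$ for the original masses. So no Hölder exponent valid for all planar trusses bounds the error in the design by the error in the eigenvalue. ◊

## 5 An Extension: the full ground structure

The construction of $\mathcal G_n$ relies on the absence of most bars; a bar between two terminals, for instance, would have a price far above one. We now construct an assembly in which every unwanted bar is present but slack. We first work in the limit $\bar\lambda=0$ with a single displacement field, and then perturb.

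### 5.1 A displacement field with prescribed tight bars

An *arrow* $a$ is a node $p_a$ together with a displacement $d_a\ne0$. For $\bar\lambda=0$, the price of a bar is the square of its strain

$$\varepsilon(a,b)=\frac{(d_a-d_b)\cdot(p_a-p_b)}{|p_a-p_b|^2},$$

with $d=0$ at pins. A bar between two arrows is *positive* or *negative* according to the sign of $(q\cdot d_a)(q\cdot d_b)$.

The *front lobe* $O_a^+$ and the *rear lobe* $O_a^-$ are the closed disks with diameters $[p_a,p_a\pm d_a]$. The points $p_a\pm d_a$ are their *tips*. The union of the lobes is the *oval*

$$O_a=\{p_a+r\tau\mid|\tau|=1,\ 0\le r\le|d_a\cdot\tau|\}.$$

A bar from $a$ to a pin is tight if the pin lies on $\partial O_a$, and slack if it lies outside $O_a$. A bar between arrows with disjoint ovals is slack, because its length exceeds $|d_a\cdot\tau|+|d_b\cdot\tau|$, where $\tau$ is its direction.

A direction $\tau$ with $d_a\cdot\tau\ne0$ is *exposed* at $a$ if the point $p_a+|d_a\cdot\tau|\tau$ lies in no other oval. A pin at this point is tight for $a$ and slack for all other arrows. An arrow is *accessible* if it has two perpendicular exposed directions. Two antipodal exposed points of one lobe provide such directions. By tilting one of the two directions slightly to both sides, we see that an accessible arrow can be anchored at exposed points.

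Let $\sigma_a$ take the values $1,1,-2$ on each triple.

**Lemma 5.1.** *The terminal arrows $p_a=(10a,0)$, $d_a=\sigma_ae_1$, $a=1,\dots,3N$, can be joined pairwise by paths of arrows, with disjoint sets of inner arrows, such that:*

*(a) the bars of the paths are tight, and all other bars between arrows are slack;*

*(b) the inner arrows are accessible, their ovals lie in the open upper half-plane, and the direction $(1,2)/\sqrt5$ is exposed at each terminal;*

*(c) consecutive bars of a path are not parallel;*

*(d) all bars of the path from $a$ to $b$ are positive, except for exactly one negative bar if $\sigma_a\sigma_b>0$;*

*(e) each path has an inner arrow $c$ with $|q\cdot d_{c'}|<|q\cdot d_c|$ for both of its bars $cc'$;*

*(f) the slopes $\chi_{ab}$ of the bars at $a$ on the paths to $b$ satisfy (B).*

*Proof.* We use arrows of three sizes. Large arrows sit at the terminals and at crossings. Chains of small arrows run between them. Still smaller arrows, the links, create the tight bars.

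*Step 1: links.* Let $c\in\partial O_a^+\cap\partial O_b^-$ differ from $p_a,p_b$ and lie in no third oval. Let $n_a,n_b$ be the outer unit normals of the two lobes at $c$. Let $\tau_a,\tau_b$ be the unit vectors from $p_a,p_b$ towards $c$, and assume that they are not parallel.

Given a vector $z$ and a small $h>0$, place a new arrow at $p=c+hz$. Determine its displacement $d$ by requiring strain $-1$ on the bar to $a$ and strain $+1$ on the bar to $b$. With $\tau_a',\tau_b'$ the unit vectors from $p_a,p_b$ towards $p$, these two linear equations say that

$$p+(d\cdot\tau_a')\tau_a'\in\partial O_a^+,\qquad p-(d\cdot\tau_b')\tau_b'\in\partial O_b^-.$$

Hence $d=h\hat d+O(h^2)$, where

$$\hat d\cdot\tau_a=-\frac{n_a\cdot z}{n_a\cdot\tau_a},\qquad\hat d\cdot\tau_b=\frac{n_b\cdot z}{n_b\cdot\tau_b}.$$

Both denominators are positive. For small $h$, the two new bars have the signs of $-n_a\cdot z$ and $-n_b\cdot z$, if these are nonzero. A direction $\tau$ with $\hat d\cdot\tau\ne0$ is exposed at the new arrow for small $h$, provided that

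$$n\cdot z+|\hat d\cdot\tau|\;n\cdot\tau>0\qquad\text{for }n=n_a\text{ and }n=n_b.\tag{6}$$

We test the two perpendicular directions $\tau$ at $45^\circ$ to $n_a$, in three situations.

(L1) Let $n_a=n_b$, $\tau_a\perp\tau_b$ and $\angle(\tau_a,n_a)=22.5^\circ$. Take $z=-n_a$. Then $\hat d\perp n_a$ and $|\hat d|=2\sqrt2$. The left side of (6) equals $\sqrt2-1>0$.

(L2) Let $\tau_a=n_a$, $\angle(n_a,n_b)=10^\circ$ and $\angle(n_b,\tau_b)=85^\circ$. Take $z=-n_a$. Then $\hat d\cdot n_a=1$ and $|\hat d|>11$. So $|\hat d\cdot\tau|>6$, while $n\cdot\tau>\frac12$, and (6) holds.

In both situations, and for all sufficiently close data, we obtain an accessible link with two positive bars.

(L3) Let the data be close to (L1), with $n_a\ne n_b$. Take $z\perp n_a$ with $n_b\cdot z>0$. Then $\hat d$ is nonzero and perpendicular to $\tau_a$, so $\hat d\cdot\tau\ne0$ and (6) holds. Now tilt $z$ slightly so that $n_a\cdot z<0$. We obtain an accessible link with one positive and one negative bar.

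Reversing all displacements shows that the same constructions work with front and rear exchanged.

*Step 2: a straight chain.* Write the coordinates in the plane as $(x,y)$, and put $s=\sin^25^\circ$. Place arrows at $(s+j,0)$, $j=0,\dots,l$, all with displacement $(1-\eta,\eta)$. The half-planes $x\le0$ and $x\ge l+2s$ play the roles of a very large front lobe and a very large rear lobe, with $\tau_a=n_a$ on their boundaries.

For $\eta=0$ the lobes form a row of tangent disks, and each inner disk belongs to two arrows. Only the two outermost disks meet the half-planes. Each of them crosses the boundary line at two points, one on either side of the axis, with the data (L2).

For small $\eta>0$, the rear lobe of arrow $j+1$ is the front lobe of arrow $j$ translated by $\eta(1,-1)$. On either circle, the two points in the directions $\pm(1,1)$ from its center lie outside the other disk. They also lie outside all further lobes and both half-planes. Hence every arrow is accessible. The two circles cross near the point in the direction $(1,1)$, with distinct normals and with data close to (L1).

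Fix a small $\eta>0$, independent of $l$, for which all these statements hold and the intersections at the ends remain close to (L2).

*Step 3: the layout.* For each pair $a<b$, draw a smooth simple arc in the open upper half-plane from $\partial O_a^+$ to $\partial O_b^-$. It should meet these circles perpendicularly and otherwise avoid the terminal ovals. Choose distinct endpoints, so close to the tips that the deviation of $\tau_a$ from $n_a$ is within the tolerance of (L2). Choose them generically, so that the slopes of the segments from the terminals to the endpoints satisfy (B). Arrange that the arcs have only finitely many common points, and that near each of them exactly two arcs are present, as perpendicular straight segments.

At a crossing, take orthogonal coordinates with a very small unit of length, in which the two arcs run along $y=0$ and $x=\frac14$ in the directions of increasing coordinates. Insert the arrows

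$$\big((0,0),\,(1,0)\big)\qquad\text{and}\qquad\big((\tfrac14,\tfrac14),\,(0,1)\big),$$

one for each arc. Their mutual strain is zero. Their ovals lie in the strips $|y|\le\frac12$ and $-\frac14\le x\le\frac34$, respectively. Hence the antipodal points $(-\frac12,\pm\frac12)$ are exposed for the first arrow, and $(\frac14\pm\frac12,\frac34)$ for the second.

Delete from each arc the part between the tips of its new arrow. What remains is a finite family of disjoint compact arcs, which we call *pieces*. Each piece runs from a front lobe to a rear lobe, meets them perpendicularly, and otherwise avoids all ovals.

*Step 4: chains along the pieces.* Consider a piece of length $h(l+2s)$, with unit tangent $\mathbf t$ and unit normal $\mathbf n$. Place arrows at the arclengths $h(s+j)$, $j=0,\dots,l$, with displacements $h((1-\eta)\mathbf t+\eta\mathbf n)$.

Let $l\to\infty$, so that $h\to0$. After magnification by $1/h$, the configuration within a bounded distance of each chain arrow converges to that of Step 2, uniformly along the piece. The conditions established there are strict, so they hold for large $l$. The new ovals lie within distance $h$ of the piece. They therefore avoid the other chains, the horizontal axis and the exposed points chosen so far. Only the first and the last of them meet a large oval.

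All bars between the arrows constructed so far are slack. For disjoint ovals and for crossing pairs we have already seen this. Within one chain the strain is $O(h)$, because the displacement is $h$ times a fixed Lipschitz function on the piece. Finally, let $c$ be the first arrow of a chain starting at the large arrow $a$, and let $\tau$ be the unit vector from $p_a$ towards $p_c$. Since $p_c\notin O_a$,

$$0<d_c\cdot\tau<d_a\cdot\tau<|p_c-p_a|,$$

and so $|\varepsilon(a,c)|<1$. The last arrow is treated in the same way.

*Step 5: the paths.* Insert a link between any two successive arrows along each original arc. Use (L2) at the ends of the chains and (L1) inside them. If $\sigma_a\sigma_b>0$, replace one link (L1) by a link (L3). At each crossing arrow, choose the two link points on the same side of its axis.

If the links are small enough, the oval of each link meets no ovals except those of its two neighbors, and it misses all exposed points chosen earlier. This gives (a), (b) and (d). Every chain arrow satisfies (e). Property (f) holds because (B) is an open condition.

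It remains to check (c). At a link the two bars are nearly perpendicular. At an inner chain arrow they make angles close to $22.5^\circ$ and $112.5^\circ$ with the chain. At the end of a chain, one of these is replaced by an angle close to $85^\circ$ or $95^\circ$. At a crossing arrow, one link lies in front and one behind, both strictly on the same side of the axis. So consecutive bars are never parallel. □

### 5.2 Universality

**Theorem 5.2.** *For every $n$ and every $\bar\lambda>0$ there is a finite set of free and pinned nodes in the plane whose full ground structure is universal of order $n$.*

*Proof.* By scaling, it suffices to prove this for one value $\bar\lambda>0$. Take the arrows of Lemma 5.1 as free nodes. Anchor each inner arrow at three exposed points, and give each terminal a pin at its exposed point in the direction $(1,2)$. Add the mirror image of the whole configuration. For $\bar\lambda=0$ and the field $d$, the path bars and the anchors are tight, and all other bars of the full ground structure are slack.

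*Construction of $\phi$ and $\psi$ for $\bar\lambda=0$.* Consider the path from $a$ to $b$, with displacements $d_0=\sigma_ae_1,d_1,\dots,d_{k+1}=\sigma_be_1$. Here $C_j=q_jq_j^T$. Choose $x_j>0$ such that $g_j=x_jd_{j-1}^TC_jd_j$ equals $1$ for positive bars, and $-1/(k+1)$ for the negative bar if there is one. Then $\Theta=\sum1/g_j$ equals $k+1$ or $-1$, and by Lemma 5.1(d),

$$\sigma_a\sigma_b\,\Theta<0.$$

Choose symmetric matrices $D_j$ with

$$D_jd_j=x_jC_jd_{j-1}+x_{j+1}C_{j+1}d_{j+1}.$$

We are free to add to each $D_j$ a multiple $\Lambda$ of the orthogonal projection onto $d_j^\perp$. Consider the form

$$Q(u)=\sum_{j=1}^ku_j^TD_ju_j-2\sum_{j=1}^{k+1}x_j\,u_{j-1}^TC_ju_j.$$

On displacements $u_j=s_jd_j$ it equals

$$\sum_{j=1}^{k+1}g_j(s_j-s_{j-1})^2-g_1s_0^2-g_{k+1}s_{k+1}^2.$$

For $s_0=s_{k+1}=0$ this is positive definite, because the square of any one increment is at most $k$ times the sum of the squares of the others. For given end values, the minimum of the sum is $(s_{k+1}-s_0)^2/\Theta$.

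For large $\Lambda$, therefore, the inner block of $Q$ is positive definite. As $\Lambda\to\infty$, the minimum of $Q$ over the inner displacements tends to its minimum under the constraints $u_j\in\mathbb Rd_j$. So the entry $t$ of its Schur complement that couples the two horizontal terminal displacements tends to $-1/(\sigma_a\sigma_b\Theta)>0$. Fix $\Lambda$ so large that the inner block is positive definite and $t>0$.

Let $\phi$ and $\psi$ minimize $Q$ for the terminal values $(e_1,0)$ and $(0,e_1)$. They satisfy (2), and $d=\sigma_a\phi+\sigma_b\psi$ by uniqueness. As in (3), $x_jw_j=x_1w_1=t>0$.

Suppose that a nontrivial combination $u$ of $\phi$ and $\psi$ vanished at an inner node $j$. Then (2) would give $x_jC_ju_{j-1}+x_{j+1}C_{j+1}u_{j+1}=0$. The two terms are multiples of $q_j$ and $q_{j+1}$, which are not parallel, so $C_ju_{j-1}=0$. Together with $u_j=0$ this forces $w_j=0$, a contradiction. Thus (C1) holds. So does (C2), since $tT$ is the inner block of $Q$.

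At the arrow $c=c_j$ of Lemma 5.1(e), with $c'$ denoting the other end of bar $i$, we have

$$d_c^TE_jd_c=\sum_{i\in\{j,\,j+1\}}\frac1{w_i}\Big((q_i\cdot d_c)(q_i\cdot d_{c'})-(q_i\cdot d_c)^2\Big)<0.\tag{7}$$

By (3), the numbers $\chi_{ab}$ are the slopes of the end bars. Hence (B) holds.

*Perturbation.* Let $\xi_a^0$ be the terminal vectors from the proof of Theorem 3.4, and put $\xi_a=(\sigma_a,\theta\xi_a^0)$. The $\sigma_a$ add up to zero on each triple. For $\theta\ne0$, the vectors $\xi_a$ therefore have exactly the relations required in an assembly.

Define $U$ on each path by $U_{c_j}=\phi_j\xi_a^T+\psi_j\xi_b^T$. At $\theta=\bar\lambda=0$ its only nonzero column is $d$, so all path bars have price one. The derivative of these $k+1$ prices with respect to $\phi_1,\dots,\phi_k$ is

$$\dot\phi\mapsto\big(2\sigma_a\varepsilon_j\,q_j\cdot(\dot\phi_j-\dot\phi_{j-1})\big)_{j=1}^{k+1},$$

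where $\varepsilon_j=\pm1$ are the strains. This map is onto. Indeed, a vector $y$ orthogonal to its range satisfies $y_j\varepsilon_jq_j=y_{j+1}\varepsilon_{j+1}q_{j+1}$ for all inner nodes, and hence $y=0$ by Lemma 5.1(c).

By the implicit function theorem, for all small $\theta,\bar\lambda>0$ a small change of $\phi$ makes the path bars tight again. We make the anchors tight again by moving each pin slightly along its ray. The same changes are made in the mirror image.

The slackness of all other bars, conditions (C1), (C2) and (B), and the inequality (7), which is (C3), are finitely many open conditions. They persist for small $\theta,\bar\lambda>0$. Finally, remove the pins of those gauges that are to be deleted. The full ground structure on the remaining nodes is an assembly, and Proposition 3.3 completes the proof. □

**Corollary 5.3.** *A nonempty set is affinely isomorphic to the solution set of* (P$_{\rm vol}$) *for some full planar ground structure with point masses if and only if it is affinely isomorphic to a compact spectrahedron. The same holds for* (P$_{\rm eig}$).

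*Proof.* Sufficiency is Theorem 5.2. Conversely, the solution set is $\mathcal F$ with $\bar V$, respectively $\bar\lambda$, equal to the optimal value. This set is bounded and is described by a linear matrix inequality. □

Examples 4.1 and 4.4 use only Proposition 3.3, so they hold for full ground structures as well.
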